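\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{\textbf{Sharp regularity thresholds for the null control of Stokes equations with memory by one scalar force}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Stokes equations with an exponential memory term in a smooth bounded domain of $\R^3$. The force is $v(x,t)m(x)$, where $m$ is a fixed vector field and the scalar control $v\in L^2$ acts in the whole domain. For every smooth $m$, we show that some initial velocity lying in $H^s$ for all $s<1$ cannot be steered to zero. This bound is attained: if $m$ is a suitable screw motion, every divergence-free velocity in $H^1_0$ can be steered to zero in any positive time. Null controllability for all $L^2$ data fails for every Lipschitz field. It holds for some H\"older continuous fields of any exponent less than one, and also with two scalar controls.
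\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded connected open set of class $C^\infty$. Fix $T>0$ and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. We work with the space
\[
V(\Omega):=\{u\in H^1_0(\Omega)^3:\ \nabla\cdot u=0\}
\]
and with its closure $H(\Omega)$ in $L^2(\Omega)^3$. We write $(\cdot\,,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ product and norm, $P$ for the orthogonal projector onto $H(\Omega)$ and $A=-P\Delta$ for the Stokes operator. Recall that $D(A^{1/2})=V(\Omega)$ and $D(A^{s/2})\hookrightarrow H^s(\Omega)^3$ for $s\ge0$, see \cite{Temam}. The letters $c$ and $C$ stand for positive constants that may change from line to line.

Given $a,b>0$ and a real field $m\in L^\infty(\Omega)^3$, we study the system
\begin{equation}\label{sys}
\left\{
\begin{array}{lll}
\displaystyle y_t-\Delta y-b\int_0^te^{-a(t-\tau)}\Delta y(\cdot\,,\tau)\,d\tau+\nabla p=v\,m&\hbox{in}&Q,\\[2mm]
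\nabla\cdot y=0&\hbox{in}&Q,\\
y=0&\hbox{on}&\Sigma,\\
y(\cdot\,,0)=y^0&\hbox{in}&\Omega.
\end{array}\right.
\end{equation}
The control is the scalar function $v\in L^2(Q)$. We say that $y^0\in H(\Omega)$ \emph{can be steered to zero} if $y(\cdot\,,T)=0$ for some $v$, and that \eqref{sys} is \emph{null controllable} if this is so for every $y^0\in H(\Omega)$. As in \cite{FMS}, nothing is required of the memory term at time $T$.

Memory is a known obstacle to null controllability. For heat equations, see \cite{GI,HP,IP} and, for kernels depending on $x$, \cite{SV}. Fern\'andez-Cara, Machado and Souza \cite{FMS} proved that the Stokes equations with memory are not null controllable with boundary controls, nor with distributed controls vanishing on a ball. Maity, Mitra and Renardy \cite{MMR} obtained negative results for linear viscoelastic flows with localized controls. All these results exploit a region where the control does not act. The obstacle can be removed by letting the control region move over the whole domain \cite{CZZ,WZZ}.

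Another line of work reduces the number of scalar controls. Without memory, two components give null controllability of the three-dimensional Stokes system \cite{CG}, with the optimal cost \cite{CFS}. One component may fail even for approximate controllability \cite{LZ}, although it suffices locally for the Navier--Stokes equations \cite{CL}. A scalar control multiplying a time-dependent field is used in \cite{nem}. With memory, it is shown in \cite[Section 4.3]{FMS} that approximate controllability holds with two components and can fail with one.

We ask how much of the negative result of \cite{FMS} survives when the control is scalar but acts everywhere, and when its direction $m$ may be chosen freely. Our first result is a lower bound valid for all smooth choices.

\begin{thm}\label{th1}
Let $m\in L^\infty(\Omega)^3$ be of class $C^\infty$ in some non-empty open subset of $\Omega$. Then some $y^0\in\bigcap_{0\le s<1}D(A^{s/2})$ cannot be steered to zero.
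\end{thm}

When $m$ is constant, even smooth data can fail to be controllable (Section \ref{const}). Nevertheless, the exponent $1$ cannot be improved in any domain. The example is the velocity field of a screw motion.

\begin{thm}\label{th2}
Place the origin so that $\overline\Omega\subset\{x_1>0\}$ and let
\begin{equation}\label{screw}
m(x)=(-x_2,\,x_1,\,1).
\end{equation}
Then every $y^0\in V(\Omega)$ can be steered to zero, with $\|v\|_{L^2(Q)}\le C\|\nabla y^0\|$.
\end{thm}

The same field removes the obstruction to approximate controllability found in \cite{FMS}.

\begin{coro}\label{co1}
In the situation of Theorem \ref{th2}, let $\omega\subset\Omega$ be open and non-empty. For every $y^0\in H(\Omega)$, the states $y(\cdot\,,T)$ given by controls vanishing outside $\omega\times(0,T)$ are dense in $H(\Omega)$.
\end{coro}

For data in $H(\Omega)$, the threshold concerns the regularity of the field.

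\begin{thm}\label{th3}
\begin{itemize}
\item[(a)] If $m$ is Lipschitz continuous, \eqref{sys} is not null controllable.
\item[(b)] For every $\gamma\in(0,1)$, there is a nowhere vanishing $m\in C^{0,\gamma}(\overline\Omega)^3$ for which \eqref{sys} is null controllable.
\item[(c)] If $v\,m$ is replaced by $(v_1,v_2,0)$, with $v_1,v_2\in L^2(Q)$, the system is null controllable.
\end{itemize}
\end{thm}

\begin{remark}\label{rem0}
The variant of \eqref{sys} with memory term $+b\int_0^te^{-a(t-\tau)}y(\cdot\,,\tau)\,d\tau$ is also considered in \cite{FMS}. In the situation of Theorem \ref{th2}, it is null controllable in the whole of $H(\Omega)$, see Section \ref{zero}. Thus, scalar controls distinguish the two models.
\end{remark}

System \eqref{sys} describes a linear Jeffreys fluid, that is, an Oldroyd fluid linearized at rest, with no initial elastic stress \cite{DF}. By Theorem \ref{th3}, exactly two scalar forces along fixed Lipschitz fields are needed to cancel an arbitrary velocity of finite energy.

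Several tools come from earlier work. The comparison with the memoryless equation through a Volterra operator follows Halanay and Pandolfi \cite{HP}, and we disprove observability by high-frequency solutions, as in \cite{FMS,GI}. The complex phase of Section \ref{constr} is the one used by H\"ormander \cite{Ho} for operators of Lewy type. The boundary correction of Section \ref{press} is a parabolic rescaling of a device of Bell \cite{Bell}.

In Section \ref{s2}, we reduce the problem to estimates for the Stokes semigroup. Theorem \ref{th1} is proved in Section \ref{s3}, Theorem \ref{th2} and Corollary \ref{co1} in Section \ref{s4}, and Theorem \ref{th3} in Section \ref{s5}. Section \ref{s6} contains comments and questions.

\section{Reduction to the Stokes semigroup}\label{s2}

\subsection{The observability inequalities}

Let $\alpha(\lambda,\cdot)$ solve $\alpha'+\lambda\alpha+b\lambda\int_0^te^{-a(t-\tau)}\alpha(\tau)\,d\tau=0$ with $\alpha(0)=1$, and put $S(t):=\alpha(A,t)$. The solution to \eqref{sys} is $y(t)=S(t)y^0+\int_0^tS(t-\tau)P(v(\tau)m)\,d\tau$. Hence
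\begin{equation}\label{dual}
(y(T),\varphi^0)=(y^0,S(T)\varphi^0)+\iint_Qv\;m\cdot S(T-t)\varphi^0\,dx\,dt\qquad\forall\varphi^0\in H(\Omega).
\end{equation}

\begin{lemma}\label{volt}
There is $k\in C^\infty(\R^2)$, independent of $\lambda$, such that $k(t,0)=-be^{-(a+b)t}$ and
\[
\alpha(\lambda,t)=e^{bt}e^{-\lambda t}+\int_0^tk(t,\tau)e^{-\lambda\tau}\,d\tau.
\]
\end{lemma}

\begin{proof}
Put $\beta=a+b$. For large $z$, the Laplace transform of $\alpha$ is
\[
\frac{z+a}{z(z+a)+\lambda(z+\beta)}
=\Big(1-\frac b{z+\beta}\Big)\sum_{j\ge0}\frac{(-b\beta)^j}{(z+\beta)^j(z+\lambda-b)^{j+1}}.
\]
Inverting term by term, we get the formula with
\[
k(t,\tau)=e^{b\tau-\beta(t-\tau)}\sum_{j\ge0}\Big(\frac{(-b\beta\tau)^{j+1}}{(j+1)!}-b\,\frac{(-b\beta\tau)^j}{j!}\Big)\frac{(t-\tau)^j}{j!}.\qedhere
\]
\end{proof}

Define
\[
I(\varphi^0):=\|m\cdot e^{-tA}\varphi^0\|_{L^2(Q)}.
\]
The Volterra operator $f\mapsto e^{bt}f+\int_0^tk(t,\tau)f(\tau)\,d\tau$ is an isomorphism of $L^2(Q)$. Therefore, Lemma \ref{volt} gives
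\begin{equation}\label{equiv}
c\,I(\varphi^0)\le\|m\cdot S(t)\varphi^0\|_{L^2(Q)}\le C\,I(\varphi^0),
\qquad
\lim_{\lambda\to\infty}\lambda\,\alpha(\lambda,T)=-be^{-(a+b)T}\ne0.
\end{equation}

\begin{lemma}\label{obs}
Let $s\ge0$ and $0<s_0\le\infty$.
\begin{itemize}
\item[(i)] Suppose that $\|A^{-1-s/2}\varphi^0\|\le CI(\varphi^0)$ for all finite sums $\varphi^0$ of eigenfunctions of $A$. Then every $y^0\in D(A^{s/2})$ can be steered to zero, with $\|v\|_{L^2(Q)}\le C\|A^{s/2}y^0\|$.
\item[(ii)] If every $y^0\in D(A^{s/2})$ can be steered to zero, there is $C_*>0$ such that
\begin{equation}\label{nec}
\|A^{-1-s/2}\varphi^0\|\le C_*\big(I(\varphi^0)+\|e^{-TA}\varphi^0\|\big)\qquad\forall\varphi^0\in H(\Omega).
\end{equation}
\item[(iii)] If every $y^0\in\bigcap_{0\le s<s_0}D(A^{s/2})$ can be steered to zero, \eqref{nec} holds for some $s\in[0,s_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
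In (i), the assumption extends to $H(\Omega)$ by density, and \eqref{equiv} yields
\[
|(y^0,S(T)\varphi^0)|\le C\|A^{s/2}y^0\|\,\|m\cdot S(t)\varphi^0\|_{L^2(Q)}.
\]
The Riesz theorem then provides a control for which the right-hand side of \eqref{dual} vanishes identically.

In (ii) and (iii), the map sending $y^0$ to its null control of least norm is linear and has a closed graph. It is defined on a Fr\'echet space, so it is continuous. This means that $\|v\|_{L^2(Q)}\le C\|A^{s/2}y^0\|$, for some $s<s_0$ in case (iii). By \eqref{dual} and \eqref{equiv}, $\|A^{-s/2}S(T)\varphi^0\|\le CI(\varphi^0)$. Finally, $|\alpha(\lambda,T)|\ge c/\lambda$ for all but finitely many eigenvalues, and the remaining modes are bounded by $C\|e^{-TA}\varphi^0\|$.
\end{proof}

After enlarging $C_*$, we can use \eqref{nec} for complex-valued fields. For complex vectors, the products $\cdot$ and $\times$ will be bilinear.

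\subsection{High frequencies do not see the boundary}

Let $e^{t\Delta}$ be the heat semigroup of $\R^3$ and let $L:=\partial_t-\Delta$. We write $O(N^{-\infty})$ for quantities that decay faster than any power of $N$.

\begin{lemma}\label{test}
Assume \eqref{nec}. Let $U\subset\Omega$ be open and let $\Psi^N$ be smooth fields supported in a fixed compact subset of $U$, with $\|\Psi^N\|$ bounded by a power of $N$. Suppose that $\varphi^N:=\nabla\times\Psi^N$ is non-zero and that $\|e^{\Delta/N}\varphi^N\|_{L^2(\R^3)}=O(N^{-\infty})$. Then
\begin{equation}\label{testineq}
\frac{\|\varphi^N\|^{3+s}}{\|\nabla\varphi^N\|^{2+s}}\le C_*\|m\cdot e^{t\Delta}\varphi^N\|_{L^2(U\times(0,T))}+O(N^{-\infty}).
\end{equation}
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(U)$ equal to $1$ near the compact set, and put $u=\nabla\times(\chi e^{t\Delta}\Psi^N)$. This field is divergence-free and compactly supported, so $Au=-\Delta u$ and
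\[
u_t+Au=-\nabla\times\big([\Delta,\chi]e^{t\Delta}\Psi^N\big),\qquad u(0)=\varphi^N.
\]
For $t\le1/N$, the Gaussian decay of the heat kernel shows that the right-hand side and $u-1_Ue^{t\Delta}\varphi^N$ are $O(N^{-\infty})$ in $L^2(\Omega)^3$. By Duhamel's formula,
\[
\|e^{-tA}\varphi^N-1_Ue^{t\Delta}\varphi^N\|=O(N^{-\infty})\qquad\hbox{uniformly for }t\le1/N.
\]
In particular, $\|e^{-tA}\varphi^N\|=O(N^{-\infty})$ at $t=1/N$, and hence for all later times. Thus, the right-hand side of \eqref{nec} is bounded by that of \eqref{testineq}. To conclude, use the interpolation inequality $\|\varphi^N\|^{3+s}\le\|A^{1/2}\varphi^N\|^{2+s}\|A^{-1-s/2}\varphi^N\|$.
\end{proof}

\subsection{Some weighted estimates}\label{weights}

The following notation will serve for the positive results. Fix $\nu_0\in\{1,2\}$. Let $\varphi^0$ be a real finite sum of eigenfunctions and put
\[
\varphi:=e^{-tA}\varphi^0\in C^\infty(\overline Q)^3,\qquad J:=\|A^{-(\nu_0+1)/2}\varphi^0\|.
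\]
For a function $g\in C^\infty(\overline\Omega\times(0,T])$ that depends linearly on $\varphi^0$, we write $g\in\Sc^\nu$ if
\[
\int_0^Tt^{\nu+2l+j}\|\partial_t^lg(t)\|^2_{H^j(\Omega)}\,dt\le C_{j,l}\,J^2\qquad\hbox{for all integers }j,l\ge0,
\]
with constants independent of $\varphi^0$. In particular, $g\in\Sc^0$ implies $\|g\|_{L^2(Q)}\le CJ$.

For fixed $T'>0$ and $n\ge0$, the integral $\int_0^{T'}t^ne^{-2\lambda t}dt$ is comparable to $\lambda^{-n-1}$ on the spectrum of $A$. Expanding in eigenfunctions, we obtain
\begin{equation}\label{square}
\varphi\in\Sc^{\nu_0},\qquad J^2\le C\int_0^{T/2}t^{\nu_0+2l}\|\partial_t^l\varphi\|^2\,dt\quad(l=0,1).
\end{equation}

Let $d\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to the distance to $\partial\Omega$ near $\partial\Omega$. If $\chi\in C_c^\infty(\R)$, we have $|\partial_t^l\nabla^j\chi(d/\sqrt t)|\le Ct^{-l-j/2}$ in $Q$. The definition and Leibniz's formula give the following rules:
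\begin{itemize}
\item $\Sc^\nu\subset\Sc^{\nu+1}$, $\partial_{x_i}$ maps $\Sc^\nu$ to $\Sc^{\nu+1}$, and $\partial_t$ maps $\Sc^\nu$ to $\Sc^{\nu+2}$;
\item multiplication by $t^{n/2}$ maps $\Sc^\nu$ to $\Sc^{\nu-n}$;
\item multiplication by $\chi(d/\sqrt t)$, or by a fixed function in $C^\infty(\overline Q)$, preserves $\Sc^\nu$.
\end{itemize}

\section{Lack of null controllability for smooth fields}\label{s3}

This section contains the proof of Theorem \ref{th1}. There is a ball $B\subset\Omega$ where $m$ is a bounded scalar multiple of a smooth unit field; if $m$ vanishes on a ball, any unit field will do. We will apply Lemma \ref{test} with $U\subset B$, so we may assume that $m$ is smooth and $|m|=1$ in $B$.

Let $M(x)$ be the Jacobian matrix of $m$. Then $M\xi=(\xi\cdot\nabla)m$ belongs to $m^\perp$. We introduce the quadratic form
\[
h(x,\xi):=(m\times\xi)\cdot M\xi.
\]
A wave with frequency $\xi$ and polarization $m\times\xi$ is invisible to the control at leading order, and $h$ measures what is seen at the next order.

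\subsection{Construction of $\varphi^N$}\label{constr}

\begin{lemma}\label{alt}
In some smaller ball, still denoted by $B$, one of the following holds.
\begin{itemize}
\item[(R)] There is a smooth real function $\Theta$ with $m\times\nabla\Theta\ne0$ and $h(x,\nabla\Theta)=0$.
\item[(C)] We have $m\cdot(\nabla\times m)\ne0$, and there are a smooth complex field $Z$ and a smooth function $\mu$ such that $M^tZ=\mu Z$ and $(\re Z,\im Z)$ is a basis of $m^\perp$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $h(x_0,\cdot)$ takes both signs for some $x_0$. Join a point where it is positive to one where it is negative by a segment avoiding the line $\R m(x_0)$. On this segment, $h(x_0,\cdot)$ is a polynomial of degree at most two that changes sign, so it has a simple zero $\xi_0$. Thus, $\nabla_\xi h(x_0,\xi_0)\ne0$ and $m(x_0)\times\xi_0\ne0$. The method of characteristics gives a local solution to $h(x,\nabla\Theta)=0$ with $\nabla\Theta(x_0)=\xi_0$, and (R) holds.

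Suppose now that $h(x,\cdot)$ is semidefinite for every $x$. Since
\[
h(x,\xi+\tau m)=h(x,\xi)+\tau\,(m\times\xi)\cdot Mm\qquad\forall\tau\in\R
\]
and $Mm\in m^\perp$, we must have $Mm=0$. So $m$ is in the kernel of the form $h(x,\cdot)$, whose rank is at most $2$. We pass to a ball where the rank is maximal, hence constant.

If the rank is $0$, (R) holds with a linear function. If it is $1$, we can write locally $h=\pm(W(x)\cdot\xi)^2$, with $W$ smooth, real and non-zero. The plane $W(x_0)^\perp$ contains a vector $\xi_0$ that is not parallel to $m(x_0)$. A first integral of $W$ with gradient $\xi_0$ at $x_0$ gives (R).

If the rank is $2$, then $h$ is definite on $m^\perp$. Consequently, $M$ has no real eigenvector in $m^\perp$. As $Mm=0$, the matrix $M^t$ also preserves $m^\perp$, where it has two distinct non-real eigenvalues. This yields $Z$ and $\mu$ locally. Moreover, if $(\xi,\xi',m)$ is a direct orthonormal basis,
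\[
m\cdot(\nabla\times m)=\xi'\cdot M\xi-\xi\cdot M\xi'=h(x,\xi)+h(x,\xi')\ne0.\qedhere
\]
\end{proof}

\begin{remark}
The last case does occur. The field $(x_1x_3-x_2,\,x_2x_3+x_1,\,1+x_3^2)$ is tangent to the skew lines obtained from the Hopf fibration by central projection, and its form $h$ is definite on $m^\perp$. For this field, no phase as in (R) exists.
\end{remark}

From now on, the center of $B$ is the origin.

\begin{lemma}\label{cr}
In case (C), there are complex polynomials $\Theta$ and $\psi$ such that, near $0$, we have $c|x|^2\le\im\Theta\le C|x|^2$ and the field $E:=\nabla\Theta\times\nabla\psi$ satisfies
\[
E(0)\ne0,\qquad |m\cdot E|+|E\cdot M\nabla\Theta|\le C|x|^4.
\]
\end{lemma}

\begin{proof}
We identify $Z$ with the operator $Z\cdot\nabla$. Let $X_1,X_2,X_3$ be the coordinates in the basis $2\re Z(0)$, $2\im Z(0)$, $m(0)$, and put $\zeta=X_1+iX_2$. Then $Z(0)=\partial_{\bar\zeta}$, $X_3=m(0)\cdot x$ and
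\[
ZX_3=c_1\zeta+c_2\bar\zeta+c_3X_3+O(|x|^2)
\]
for some complex numbers $c_j$. Since $m\cdot Z=m\cdot\bar Z=0$, we have at the origin
\[
\bar c_1-c_1=m\cdot[Z,\bar Z]=-(\nabla\times m)\cdot(Z\times\bar Z).
\]
This is not zero, because $Z\times\bar Z$ is a non-zero multiple of $m$. Set
\[
\Theta_0=\pm\Big(X_3-c_1|\zeta|^2-\re(c_2\bar\zeta^2)-2X_3\re(c_3\bar\zeta)\Big)+iX_3^2,
\]
with the sign for which $\im\Theta_0=|\im c_1|\,|\zeta|^2+X_3^2$. Then $Z\Theta_0=O(|x|^2)$. Also, $Z\zeta=O(|x|)$.

Suppose that $Zg=g_j+O(|x|^{j+1})$, with $g_j$ a homogeneous polynomial of degree $j$. Subtracting from $g$ a homogeneous $\bar\zeta$-primitive of $g_j$, which has degree $j+1$, reduces the error to $O(|x|^{j+1})$. In this way, we find $\Theta=\Theta_0+O(|x|^3)$ and $\psi=\zeta+O(|x|^2)$ such that $Z\Theta$ and $Z\psi$ are $O(|x|^4)$.

We have $E(0)=\pm\nabla X_3\times\nabla\zeta\ne0$. Furthermore, $Z\times E=(Z\psi)\nabla\Theta-(Z\Theta)\nabla\psi=O(|x|^4)$, whence $E=|Z|^{-2}(\bar Z\cdot E)Z+O(|x|^4)$. It remains to note that $m\cdot Z=0$ and $Z\cdot M\nabla\Theta=\mu\,Z\Theta=O(|x|^4)$.
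\end{proof}

Let $U$ be a small ball centered at $0$, with $\overline U\subset B$, in which the above properties hold and $|\nabla\Theta|$ is bounded from below. Take $\chi\in C_c^\infty(U)$ equal to $1$ near $0$ and define
\[
\begin{array}{llll}
G_0=\chi m,&\displaystyle G_1=-\chi\,\big(m\cdot(\nabla\times m)\big)\frac{m\times\nabla\Theta}{|m\times\nabla\Theta|^2},&c_N=1&\hbox{in case (R)},\\[3mm]
G_0=\chi\nabla\psi,&G_1=0,&c_N=N^{3/4}&\hbox{in case (C)}.
\end{array}
\]
Our test fields are
\begin{equation}\label{phiN}
\varphi^N:=\frac{c_N}{iN}\,\nabla\times\Big(e^{iN\Theta}\Big(G_0+\frac{G_1}{iN}\Big)\Big)
=c_Ne^{iN\Theta}\Big(E_0+\frac{E_1}{iN}+\frac{E_2}{(iN)^2}\Big),
\end{equation}
where $E_0=\nabla\Theta\times G_0$, $E_1=\nabla\times G_0+\nabla\Theta\times G_1$ and $E_2=\nabla\times G_1$. In both cases, $E_0(0)\ne0$ and
\begin{equation}\label{cancel}
|m\cdot E_0|+|m\cdot E_1|+|E_0\cdot M\nabla\Theta|\le C(\im\Theta)^2.
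\end{equation}
Indeed, in case (R) the three terms vanish, by the choice of $G_0$, $G_1$ and $\Theta$, respectively. In case (C), we use Lemma \ref{cr} and the fact that $E_1=\nabla\chi\times\nabla\psi$ vanishes near $0$.

\subsection{Estimate from below}

The choice of $c_N$ ensures that, for large $N$,
\begin{equation}\label{gauss}
c_N\|e^{iN\Theta}E_0\|\ge c,\qquad c_N\|(\im\Theta)^je^{iN\Theta}\|_{L^2(U)}\le CN^{-j}\quad(j=0,1,2).
\end{equation}
Hence $\|\varphi^N\|\ge c$ and $\|\varphi^N\|_{H^j}\le CN^j$ for $j=0,1,2$. In particular,
\begin{equation}\label{below}
\frac{\|\varphi^N\|^{3+s}}{\|\nabla\varphi^N\|^{2+s}}\ge cN^{-2-s}.
\end{equation}

\subsection{Estimate from above}

Put $u=e^{t\Delta}\varphi^N$. In this subsection, norms without subscripts are taken in $L^2(\R^3)$.

If $c_0>0$ is small and $|\xi|\le c_0N$, the phase $\Theta-x\cdot\xi/N$ has a non-negative imaginary part and a gradient bounded away from zero in $U$. Repeated integration by parts shows that the Fourier transform of $\varphi^N$ is $O(N^{-\infty})$, uniformly for these $\xi$. Therefore,
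\begin{equation}\label{decay}
\|u(t)\|\le Ce^{-c_0^2N^2t}+O(N^{-\infty})\qquad\hbox{uniformly for }t\ge0.
\end{equation}

Let $\tilde m\in C_c^\infty(\R^3)^3$ coincide with $m$ in $U$, and set
\[
Du:=-2\sum_{i,j}\partial_j\tilde m_i\,\partial_ju_i-\Delta\tilde m\cdot u.
\]
Then $L(\tilde m\cdot u)=Du$ and $L(Du)=[D,\Delta]u$, where $[D,\Delta]$ has order two. The only term of $D\varphi^N$ carrying a positive power of $N$, apart from $c_N$, is $-2iNc_Ne^{iN\Theta}E_0\cdot M\nabla\Theta$. So \eqref{phiN}--\eqref{gauss} give
\[
\|\tilde m\cdot\varphi^N\|\le CN^{-2},\qquad\|D\varphi^N\|\le C,\qquad\|[D,\Delta]u(t)\|\le CN^2.
\]
Applying Duhamel's formula twice, we get
\[
\|\tilde m\cdot u(t)\|\le C(N^{-2}+t+N^2t^2).
\]
Let $0<\varepsilon<1$. We use this bound for $t\le N^{-2+\varepsilon}$ and \eqref{decay} for larger $t$. The result is
\begin{equation}\label{above}
\|m\cdot e^{t\Delta}\varphi^N\|_{L^2(U\times(0,T))}\le C_\varepsilon N^{-3+5\varepsilon/2}.
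\end{equation}

\subsection{Existence of non-controllable initial data}

Suppose that all data in $\bigcap_{0\le s<1}D(A^{s/2})$ can be steered to zero. By Lemma \ref{obs}(iii), \eqref{nec} holds for some $s<1$. Lemma \ref{test} applies, thanks to \eqref{decay}. Together with \eqref{below} and \eqref{above}, it gives
\[
N^{-2-s}\le C_\varepsilon N^{-3+5\varepsilon/2}
\]
for large $N$. This is false when $5\varepsilon<2(1-s)$, and Theorem \ref{th1} is proved.

\section{Control along a screw motion}\label{s4}

Here $\overline\Omega\subset\{x_1>0\}$ and $m$ is given by \eqref{screw}. By Lemma \ref{obs}(i), Theorem \ref{th2} will follow from
\begin{equation}\label{main}
\|A^{-3/2}\varphi^0\|\le C\,\|m\cdot e^{-tA}\varphi^0\|_{L^2(Q)}.
\end{equation}
We use the notation of Section \ref{weights} with $\nu_0=2$, so that the left-hand side is $J$.

Let $q$ be the pressure associated with $\varphi$. Then $L\varphi=-\nabla q$ and $\Delta q=0$. Put
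\[
f:=m\cdot\varphi,\qquad w:=\partial_1\varphi_2-\partial_2\varphi_1,\qquad\pi:=m\cdot\nabla q.
\]
We have $\Delta f=m\cdot\Delta\varphi+2w$ and $Lw=0$. The operator $m\cdot\nabla$ generates rigid motions and thus commutes with $\Delta$. It follows that
\begin{equation}\label{struct}
Lf=-2w-\pi,\qquad\Delta\pi=0,\qquad L^2f=-\pi_t.
\end{equation}
We will first recover the velocity from $f$ and $w$, and then express $w$ in terms of $f$.

\subsection{A multiplier inequality}

The cylindrical coordinates $(r,\theta,x_3)$, with $|\theta|<\pi/2$, are smooth in $\overline\Omega$. Set
\[
\kappa:=\theta+\ell x_3,\qquad\ell:=2\max_{\overline\Omega}r^{-2}.
\]

\begin{lemma}\label{mult}
Let $u\in V(\Omega)\cap C^\infty(\overline\Omega)^3$, and put $\rho=x_1u_1+x_2u_2$ and $\sigma=x_1u_2-x_2u_1$. Then, with $C_0>0$ depending only on $\Omega$,
\[
\|u\|^2\le C_0\Big[(\partial_1u_2-\partial_2u_1,\kappa\rho)+\big(m\cdot u,\partial_3(\kappa\sigma)\big)\Big]+2\|m\cdot u\|^2.
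\]
\end{lemma}

\begin{proof}
Since $u_3=m\cdot u-\sigma$ and $\nabla\cdot u=0$, the pair $(\rho,\sigma)$ solves the symmetric system
\[
\frac{\partial_r\sigma}r-\frac{\partial_\theta\rho}{r^2}=\partial_1u_2-\partial_2u_1,\qquad
\frac{\partial_r\rho}r+\frac{\partial_\theta\sigma}{r^2}-\partial_3\sigma=-\partial_3(m\cdot u).
\]
Multiply the first equation by $\kappa\rho$ and the second by $\kappa\sigma$. The sum of the left-hand sides is
\[
\kappa\Big(\frac{\partial_r(\rho\sigma)}r+\frac{\partial_\theta(\sigma^2-\rho^2)}{2r^2}-\frac{\partial_3(\sigma^2)}2\Big).
\]
We integrate by parts with respect to $r\,dr\,d\theta\,dx_3$. There are no boundary terms, and we find that the bracket in the statement equals
\[
\frac12\int_\Omega\Big(\frac{\rho^2-\sigma^2}{r^2}+\ell\sigma^2\Big)dx\ \ge\ \frac12\int_\Omega\frac{\rho^2+\sigma^2}{r^2}\,dx=\frac12\big(\|u_1\|^2+\|u_2\|^2\big).
\]
Finally, $\|u_3\|^2\le2\|m\cdot u\|^2+2\|\sigma\|^2$ and $\|\sigma\|^2\le C(\|u_1\|^2+\|u_2\|^2)$.
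\end{proof}

Let $\eta\in C^\infty([0,T])$ be non-negative, equal to $1$ in $[0,T/2]$ and equal to $0$ near $T$. We apply the lemma to $u=\varphi_t(t)$, multiply by $t^4\eta$ and integrate in time. In view of \eqref{square},
\begin{equation}\label{split}
cJ^2\le C_0\iint_Qw_t\,z+\iint_Qf_t\,g,
\end{equation}
where
\[
z:=t^4\eta\,\kappa\rho,\qquad g:=t^4\eta\,\big(C_0\partial_3(\kappa\sigma)+2f_t\big).
\]
Since $\varphi_t\in\Sc^4$, we have $z\in\Sc^{-4}$ and $g\in\Sc^{-3}$. Note also that $z=0$ on $\Sigma$.

\subsection{Estimate of the pressure term}\label{press}

Let $L^*:=-\partial_t-\Delta$. We would like to use the identity $\pi_t=-L^2f$ and move $L^2$ onto $z$. To avoid boundary terms, we first modify $z$ in a layer of width comparable to $\sqrt t$.

\begin{lemma}\label{bell}
We have $\big|\iint_Q\pi_t\,z\big|\le CJ\|f\|_{L^2(Q)}$.
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(\R)$ equal to $1$ near $0$ and put $\partial_d=\nabla d\cdot\nabla$. Starting from $z_0=z$, define
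\[
z_{j+1}:=z_j-\Delta R_j,\qquad R_j:=\frac{d^{j+2}}{(j+2)!}\,\chi\Big(\frac d{\sqrt t}\Big)\,\partial_d^jz_j\qquad(j=0,1,2,3).
\]
These functions have three properties.

First, $z_j\in\Sc^{-4}$. Indeed, $d^{j+2}\chi(d/\sqrt t)=t^{(j+2)/2}\chi_j(d/\sqrt t)$ with $\chi_j\in C_c^\infty(\R)$. So $z_j\in\Sc^{-4}$ implies $R_j\in\Sc^{-6}$ and $\Delta R_j\in\Sc^{-4}$.

Second, $z_j=O(d^j)$ for each fixed $t>0$. If this is true for $j$, then, since $|\nabla d|=1$ near $\partial\Omega$, both $z_j$ and $\Delta R_j$ are equal to $d^j\partial_d^jz_j/j!+O(d^{j+1})$.

Third, $(\pi_t,z_j)=(\pi_t,z)$ for each $t>0$. This is Green's formula, because $\pi_t$ is harmonic and $R_j$ and $\nabla R_j$ vanish on $\partial\Omega$.

Consequently, by \eqref{struct},
\[
\iint_Q\pi_t\,z=-\iint_Q(L^2f)\,z_4=-\iint_Qf\,(L^*)^2z_4.
\]
There are no terms on $\Sigma$, as $z_4=O(d^4)$, and none at $t=T$, because of $\eta$. There are none at $t=0$ either: $\varphi$ is smooth in $\overline Q$, so that $z_4=O(t^4)$ and $L^*z_4=O(t^3)$ uniformly in $x$. Since $(L^*)^2z_4\in\Sc^0$, the lemma follows.
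\end{proof}

\subsection{Proofs of Theorem \ref{th2} and Corollary \ref{co1}}

By \eqref{struct}, $2w_t=-Lf_t-\pi_t$. Both $f$ and $z$ vanish on $\Sigma$, whence
\[
2\iint_Qw_t\,z=\iint_Qf\,\partial_tL^*z-\iint_Q\pi_t\,z,\qquad\iint_Qf_t\,g=-\iint_Qf\,g_t.
\]
The functions $\partial_tL^*z$ and $g_t$ belong to $\Sc^0$. From \eqref{split} and Lemma \ref{bell}, we conclude that $J^2\le CJ\|f\|_{L^2(Q)}$. This proves \eqref{main}, which extends to $H(\Omega)$ by density, and Theorem \ref{th2}.

For Corollary \ref{co1}, by \eqref{dual} and by \eqref{equiv} applied to $m1_\omega$, it suffices to show the following: if $\varphi^0\in H(\Omega)$ and $\varphi=e^{-tA}\varphi^0$ satisfies $m\cdot\varphi=0$ in $\omega\times(0,T)$, then $\varphi^0=0$. The field $\nabla\times\varphi$ solves the heat equation, so it is analytic in $x$ for $t>0$. Since $-\Delta\varphi=\nabla\times(\nabla\times\varphi)$, the same is true of $\varphi$ and of $m\cdot\varphi$. Hence $m\cdot\varphi=0$ in $Q$, and \eqref{main} gives $\varphi^0=0$.

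\section{Initial data of finite energy}\label{s5}

We now prove the three parts of Theorem \ref{th3}. The canonical basis of $\R^3$ is denoted by $e_1,e_2,e_3$.

\subsection{Lipschitz fields}

Suppose that \eqref{sys} is null controllable, so that \eqref{nec} holds with $s=0$. The case $m\equiv0$ is excluded by Theorem \ref{th1}. By Rademacher's theorem, $m$ is differentiable at some point of $\Omega$ where it is not zero. After a rigid motion and multiplication of $m$ by a constant, this point is $0$ and $m(0)=e_3$. Let $M$ be the Jacobian matrix at $0$. Extending $m$ by zero, we have $|m(x)-e_3|\le C|x|$ in $\R^3$.

Fix $\varepsilon>0$ and put $e(\xi)=e_3\times\xi/|e_3\times\xi|$. The odd function $\xi\mapsto e_2\cdot M\xi$ has a zero on the circle $\{|\xi|=1,\ \xi_2=0\}$, and $e(\xi)=\pm e_2$ at the points of this circle where $\xi_1\ne0$. Therefore, the open set
\[
\Gamma:=\{\xi:\ 1/2<|\xi|<2,\ \ \xi_1\ne0,\ \ |e(\xi)\cdot M\xi|<\varepsilon\}
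\]
is not empty. We define two divergence-free Schwartz fields by their Fourier transforms:
\[
\widehat\Phi_0=g(\xi)\,e(\xi),\qquad\widehat\Phi_1=-\widehat{Mx\cdot\Phi_0}\;(-\xi_3/\xi_1,\,0,\,1).
\]
Here $g\in C_c^\infty(\Gamma)$ is chosen so that $\|\Phi_0\|_{L^2(\R^3)}=1$. Both transforms have compact support in $\Gamma$, so both fields are curls of Schwartz fields.

Let $\tilde\varphi^N(x)=N^{3/2}(\Phi_0+N^{-1}\Phi_1)(Nx)$. Multiply its vector potential by a fixed function of $C_c^\infty(\Omega)$ equal to $1$ near $0$, and call $\varphi^N$ the curl of the product. Then $\varphi^N-\tilde\varphi^N=O(N^{-\infty})$ in $H^1(\R^3)^3$. Lemma \ref{test} applies with $U=\Omega$. Moreover, $\|\varphi^N\|\to1$ and $\limsup N^{-1}\|\nabla\varphi^N\|\le2$. Thus,
\begin{equation}\label{lip}
\frac14\le C_*\liminf_{N\to\infty}N^2\|m\cdot e^{t\Delta}\tilde\varphi^N\|_{L^2(\R^3\times(0,\infty))}.
\end{equation}
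Since $e_3\cdot\Phi_0=0$, a change of scale shows that the quantity under the $\liminf$ is the $L^2(\R^3\times(0,\infty))$ norm of
\[
N\big(m(x/N)-e_3\big)\cdot e^{t\Delta}\Phi_0+m(x/N)\cdot e^{t\Delta}\Phi_1.
\]
The fields $(1+|x|)e^{t\Delta}\Phi_j$ are square integrable in $\R^3\times(0,\infty)$. By dominated convergence, the above function tends in $L^2$ to
\[
F=Mx\cdot e^{t\Delta}\Phi_0-e^{t\Delta}(Mx\cdot\Phi_0),\qquad\hbox{with}\quad\widehat F=-2it\,e^{-t|\xi|^2}g(\xi)\;e(\xi)\cdot M\xi.
\]
The norm of $F$ is at most $C\varepsilon$, with an absolute constant $C$. For small $\varepsilon$, this contradicts \eqref{lip}.

\subsection{H\"older continuous fields}

Extend the sequence $e_1,e_2,e_3$ periodically and consider the Weierstrass field
\[
m(x)=e_3+\delta\sum_{j\ge1}2^{-\gamma j}\cos(2^jx_1)\,e_j.
\]
It belongs to $C^{0,\gamma}(\R^3)^3$, and we fix $\delta>0$ so small that it does not vanish. Fix also an integer $K\ge\gamma/(1-\gamma)$. We claim that, with norms taken over $\R^3$,
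\begin{equation}\label{lac}
\|u\|_{L^2}\le C\Lambda\|m\cdot u\|_{L^2}+C\Lambda^{-K}\|u\|_{H^K}\qquad\forall u\in H^K(\R^3)^3,\quad\forall\Lambda\ge1.
\end{equation}

Choose an integer $n\ge1$ with $\Lambda\le2^{\gamma n}\le2\Lambda$, and let $\tilde u$ be the part of $u$ with frequencies $|\xi|\le2^{n-3}$. For $j=n,n+1,n+2$, only the $j$-th term of $m$ contributes to the Fourier transform of $m\cdot\tilde u$ in the ball $|\xi-2^je_1|\le2^{n-3}$. Hence $\delta\,2^{-\gamma j-1}\|e_j\cdot\tilde u\|_{L^2}\le\|m\cdot\tilde u\|_{L^2}$ for these three indices, and $\|\tilde u\|_{L^2}\le C\Lambda\|m\cdot\tilde u\|_{L^2}$. Since $\|u-\tilde u\|_{L^2}\le C\Lambda^{-K/\gamma}\|u\|_{H^K}$ and $K/\gamma\ge K+1$, the claim follows.

We now use Section \ref{weights} with $\nu_0=1$, so that $J=\|A^{-1}\varphi^0\|$. Let $\chi\in C_c^\infty(\R)$ be equal to $1$ near $0$, let $\varepsilon>0$, and put
\[
u=\big(1-\chi(d/(\varepsilon\sqrt t))\big)\varphi\in\Sc^1.
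\]
For $t>0$, $u(t)$ has compact support in $\Omega$, and Hardy's inequality gives $\|\varphi-u\|\le C\varepsilon\sqrt t\,\|\nabla\varphi\|$. Taking $\Lambda=R/\sqrt t$ in \eqref{lac}, with $R\ge\sqrt T$, we get
\[
\sqrt t\,\|\varphi\|\le CR\|m\cdot\varphi\|+CR^{-K}t^{(K+1)/2}\|u\|_{H^K}+C\varepsilon t\|\nabla\varphi\|.
\]
We take norms in $L^2(0,T)$ and use \eqref{square}:
\[
J\le CR\,I(\varphi^0)+(C_\varepsilon R^{-K}+C\varepsilon)J.
\]
Choosing first $\varepsilon$ small and then $R$ large, we obtain $J\le CI(\varphi^0)$. Lemma \ref{obs}(i), with $s=0$, proves part (b).

\subsection{Two scalar controls}\label{two}

Let $u\in V(\Omega)$ be extended by zero, and put $u'=(u_1,u_2)$ and $z(x)=\int_{-\infty}^{x_3}u_3(x_1,x_2,\tau)\,d\tau$. Then $\|z\|_{H^1(\Omega)}\le C\|\nabla u\|$. The identity $(u,\nabla z)=0$ reads $\|u_3\|^2=-(u_1,\partial_1z)-(u_2,\partial_2z)$. Hence $\|u\|^2\le C\|u'\|\,\|\nabla u\|$. With $\nu_0=1$, \eqref{square} gives
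\[
J^2\le C\int_0^Tt\|\varphi\|^2dt\le C\|\varphi'\|_{L^2(Q)}\|t\nabla\varphi\|_{L^2(Q)}\le C\|\varphi'\|_{L^2(Q)}\,J.
\]
The proof of Lemma \ref{obs}(i) is unchanged when two components are observed, and part (c) follows.

\section{Additional comments and questions}\label{s6}

\subsection{Constant directions and localized controls}\label{const}

Suppose that $m$ is a multiple, possibly zero, of a constant unit vector $e$ in some ball $U\subset\Omega$. Take a unit vector $\xi\perp e$, a non-zero $\chi\in C_c^\infty(U)$ and $\varphi^N=N^{-1}\nabla\times(\chi\exp(iN\xi\cdot x)\,e)$. Then $e\cdot e^{t\Delta}\varphi^N\equiv0$, and Lemma \ref{test} shows that \eqref{nec} fails for every $s$. By Lemma \ref{obs}(iii), some $y^0\in\bigcap_{s\ge0}D(A^{s/2})$ cannot be steered to zero. Thus, in Theorem \ref{th2}, one can neither use a constant direction nor switch the control off on a ball.

\subsection{Memory of order zero}\label{zero}

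For the equation of Remark \ref{rem0}, the Laplace transform of $\alpha$ is $(z+\lambda+b/(z+a))^{-1}$. Proceeding as in Lemma \ref{volt}, we find $\alpha(\lambda,t)=e^{-\lambda t}+\int_0^tk(t,\tau)e^{-\lambda\tau}d\tau$, with
\[
k(t,\tau)=e^{-a(t-\tau)}\sum_{j\ge1}\frac{(-b\tau)^j(t-\tau)^{j-1}}{j!\,(j-1)!}.
\]
The norm equivalence in \eqref{equiv} remains true, and $\alpha(\lambda,T)=O(\lambda^{-2})$ because $k(T,0)=0$. By \eqref{main}, $\|S(T)\varphi^0\|\le C\|m\cdot S(t)\varphi^0\|_{L^2(Q)}$. In view of \eqref{dual}, this proves the remark.

\subsection{Other dimensions}

The argument of Section \ref{two} also works in the plane. There, one scalar control with a constant direction, acting in the whole domain, gives null controllability. So Theorems \ref{th1} and \ref{th3}(a) have no two-dimensional counterpart. We do not know the optimal exponent in dimension four or higher.

\subsection{Optimal fields and nonlinear systems}

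The proof of Theorem \ref{th2} uses two features of the screw motion: it commutes with the Laplacian, and the angle $\theta$ is single-valued in $\overline\Omega$. We leave open the description of all smooth fields for which $V(\Omega)$ can be steered to zero. Another question is whether a scalar force along a screw motion can cancel small smooth velocities in the nonlinear Oldroyd system with zero initial stress.

\end{document}
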